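# Multistage stochastic standard quadratic optimization: how many scenarios are needed?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multistage stochastic optimization; Standard quadratic problem; Non-convex optimization; Information relaxation; Sample complexity

## Abstract

In a multistage stochastic standard quadratic problem, a unit budget is distributed over $n$ variables in $T$ stages while the data are gradually revealed. The goal is to minimize the expectation of a possibly non-convex quadratic form. We assume that the matrix entries lie in $[0,1]$ and that the data process can be simulated conditionally on any history. No independence or Markov property is required. Let $\kappa=\min\{T,1/\varepsilon\}$. We show that $(T\log n/\varepsilon)^{O(\kappa)}$ simulated scenarios and $(n/\varepsilon)^{O(1/\varepsilon)}$ arithmetic operations suffice to estimate the optimal value within an additive error $\varepsilon$, and to execute a policy that is $\varepsilon$-optimal in expectation. The method rests on a chain of lower bounds whose convergence rate does not depend on $T$, $n$ or the distribution. Conversely, if $\kappa\ge64$ and $\log n\ge\max\{\varepsilon^{-3},\kappa\log T\}$, every simulation-based algorithm needs $(T\log n/\varepsilon)^{\Omega(\kappa)}$ scenarios in the worst case to estimate the value. In this range, the optimal exponent therefore grows with the horizon until $T$ is of order $1/\varepsilon$, and then stops growing.

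## 1. Background and motivating examples

The *standard quadratic optimization problem* (StQP) with symmetric data matrix $Q$ is

$$\min\{z^\top Qz: z\in\Delta^n\},\qquad \Delta^n:=\{z\in\mathbb R^n_+: e^\top z=1\}. \tag{1}$$

It contains the maximum-clique problem (Motzkin & Straus, 1965) and is therefore NP-hard. Still, a search of a regular grid gives a polynomial-time approximation scheme (Bomze & de Klerk, 2002).

Bomze, Gabl, Maggioni, & Pflug (2022) introduced a two-stage version of (1), in which one part of $z$ is fixed before the remaining entries of $Q$ are observed. They, and subsequently Gabl (2023), looked for bounds that remain computable when the scenario tree is large. They also studied experimentally how the quality of a bound depends on the number of scenarios treated together. Behind this work lies a basic question: how many scenarios does a given accuracy require? The question is most pressing for long horizons, where scenario trees grow exponentially.

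### Notation

We write $[1:n]:=\{1,\dots,n\}$. The vectors $o$, $e$ and $e_i$ are the zero vector, the all-ones vector and the $i$th unit vector. Logarithms have base 2. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm, and $\mathrm{Bin}(r)$ denotes a binomial variable with parameters $r$ and $1/2$.

**Example 1.** Suppose that the conference programme considered by Bomze et al. (2022) is assembled in $T$ rounds. In each round new candidates appear, along with news about later candidates, and speaking time is assigned irrevocably. With $Q_{ij}$ measuring how badly two speakers fit together, the expected value of $z^\top Qz$ is to be minimized.

**Example 2.** A trader splits an order over $T$ dates and several venues. The entry $Q_{ij}$ describes how trades $i$ and $j$ affect each other's cost. It depends on the market history up to the later trade, and $Q$ need not be positive semidefinite.

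In this paper we study such problems when $Q$ has entries in $[0,1]$ and the data process is accessible by conditional simulation. Let $N(T,n,\varepsilon)$ be the number of scenarios that the best algorithm needs, in the worst case, to estimate the optimal value within $\varepsilon$. We prove

$$N(T,n,\varepsilon)=\Big(\frac{T\log n}{\varepsilon}\Big)^{\Theta(\kappa)},\qquad \kappa:=\min\{T,1/\varepsilon\}, \tag{2}$$

with absolute constants in the exponent.

- The upper bound (Theorem 2) holds for all $n\ge T\ge2$ and $\varepsilon\le1/2$. It comes with an $\varepsilon$-optimal policy and a running time that is polynomial in $n$ and $T$ for fixed $\varepsilon$.
- The lower bound (Theorem 3) holds for $\kappa\ge64$ and $\log n\ge\max\{\varepsilon^{-3},\kappa\log T\}$. It covers adaptive sampling with unlimited computing power and needs no complexity assumption.

Section 2 describes the sampling model and earlier work. Section 3 formulates the problem and reduces it to a grid. Section 4 develops the chain of bounds and the algorithm, and Section 5 proves the lower bound. Section 6 concludes.

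## 2. Multistage stochastic optimization: basic facts

Let $\xi=(\xi_1,\dots,\xi_T)$ be a process given by transition kernels, with $\xi_1$ deterministic. A history $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ is a *node* of stage $t$, and a full history is a *scenario*. Conditional expectation and probability at a node of stage $t$ are denoted by $\mathbb E_t$ and $\mathbb P_t$. A *simulator* receives a node and returns an independent scenario from the conditional law at that node, together with the cost data of that scenario.

Conditional sampling produces trees of size exponential in $T$ (Kearns, Mansour, & Ng, 2002; Shapiro, 2006). The sample bounds for dynamic stochastic approximation are also exponential in $T$ (Lan & Zhou, 2021). Dual dynamic programming avoids this growth under stagewise independence, but its worst case is exponential in the state dimension (Zhang & Sun, 2022). On a given tree, Maggioni & Pflug (2016) construct monotone chains of lower bounds. These begin with the *wait-and-see* value, in which all decisions may use the whole scenario.

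The wait-and-see bound can also be improved by charging a martingale penalty for the use of future information (Rogers, 2007; Brown, Smith, & Sun, 2010). This *information relaxation* was iterated by Chen & Glasserman (2007) for optimal stopping. Chen, Ma, Liu, & Yu (2020) iterate it for general dynamic programs and prove exactness after $T+1$ rounds. The operator in Section 4 is theirs. What we add is a horizon-independent rate for our problem class and the resulting bound on the number of scenarios.

The closest complexity result is due to Chen & Goldberg (2026). They approximate optimal stopping of an arbitrary process with values in $[0,1]$ using $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ simulations. Optimal stopping is the case of our problem with a linear objective. Chen (2021) extends their approach to a bounded number of stops. Cetin, Chen, & Goldberg (2025) treat packing problems with error $\varepsilon T$, and Zhang & Jaillet (2025) treat convex problems. To our knowledge, neither bound in (2) has appeared before.

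## 3. Multistage stochastic standard quadratic optimization

### 3.1. Problem formulation and scenario complexity

Partition $[1:n]$ into consecutive nonempty blocks $I_1,\dots,I_T$. Let $Q=Q(\xi)$ be symmetric with entries in $[0,1]$. We assume that $Q_{ij}$ depends only on $\xi_{[t]}$ whenever $i,j\in I_1\cup\dots\cup I_t$. Any other bounded range of entries reduces to $[0,1]$ by shifting and scaling, because $e^\top z=1$.

A *policy* is a measurable map $z(\xi)\in\Delta^n$ such that $z_i$ depends only on $\xi_{[t]}$ for $i\in I_t$. The problem is

$$z^*:=\inf\big\{\mathbb E\big[z(\xi)^\top Q(\xi)z(\xi)\big]: z\text{ is a policy}\big\}. \tag{3}$$

For $T=2$ this is the model of Bomze et al. (2022).

An algorithm knows $\varepsilon$ and the blocks, and learns about the process only through the simulator. We define $N(T,n,\varepsilon)$ as the least $N$ such that some randomized algorithm, using at most $N$ calls, estimates $z^*$ within $\varepsilon$ with probability at least $2/3$ on every instance with $T$ stages and $n$ variables. Running times count real arithmetic operations and simulator calls.

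### 3.2. Bounding the optimal value on a grid

Let $v_k$ be the value of (3) when $kz$ is required to be integral, so that the budget consists of $k$ indivisible *units*. The next lemma is a non-anticipative version of the multinomial rounding of Nesterov (2003) and de Klerk, Laurent, & Sun (2015).

**Lemma 1.** *We have $z^*\le v_k\le z^*+1/k$.*

**Proof.** The first inequality is clear. Given a policy $z$, draw $u_1,\dots,u_k$ uniformly from $(0,1]$, independently of each other and of $\xi$. Put unit $l$ on

$$i_l:=\min\{i: z_1+\dots+z_i\ge u_l\}. \tag{4}$$

For $i\in I_t$, the event $\{i_l=i\}$ is determined by $u_l$ and $\xi_{[t]}$. So (4) defines a randomized grid policy. Given $\xi$, the indices $i_l$ are independent with distribution $z(\xi)$. Hence $\mathbb E\,Q_{i_li_{l'}}=\mathbb E[z^\top Qz]$ for $l\ne l'$, and the expected cost $k^{-2}\sum_{l,l'}\mathbb E\,Q_{i_li_{l'}}$ is at most $\mathbb E[z^\top Qz]+1/k$. Some fixed choice of $u_1,\dots,u_k$ does at least as well. $\square$

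A *state* of the grid problem is a pair $(t,a)$, where $a\in\mathbb Z^n_+$ is supported on $I_1\cup\dots\cup I_t$ and $e^\top a\le k$. It has $k-e^\top a$ units left. If none is left, the state is *complete* and has cost $q(a):=a^\top Qa/k^2$.

An incomplete state allows two kinds of moves. One can *place* a unit, going to $(t,a+e_i)$ with $i\in I_t$. If $t<T$, one can also *wait*, going to $(t+1,a)$. The value function, which also depends on the current node, equals $q$ at complete states and otherwise satisfies

$$V_t(a)=\min\Big\{\min_{i\in I_t}V_t(a+e_i),\ \mathbb E_tV_{t+1}(a)\Big\}, \tag{5}$$

where the last term is omitted for $t=T$. We have $0\le V\le1$ and $v_k=V_1(o)$.

On an explicit scenario tree, (5) can be solved in time linear in the number of nodes. With a simulator, the obstacle is that (5) nests $T-1$ conditional expectations.

## 4. Bounds via information relaxation

### 4.1. A chain of lower bounds

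Consider a bounded function $U_t(a)$ of the state and the current node that equals $q$ at complete states. Its *reduced costs* for placing and waiting are

$$c_t(a,i):=U_t(a+e_i)-U_t(a),\qquad c_t(a):=\mathbb E_tU_{t+1}(a)-U_t(a).$$

We call $U$ a *subsolution* if all reduced costs are nonnegative. The gap $G:=V-U$ vanishes at complete states, and (5) gives

$$G_t(a)=\min\Big\{\min_{i\in I_t}\big[c_t(a,i)+G_t(a+e_i)\big],\ c_t(a)+\mathbb E_tG_{t+1}(a)\Big\}. \tag{6}$$

By backward induction, every subsolution satisfies $U\le V$. Our initial subsolution $U^0$ is zero at all incomplete states.

A *plan* from $(t,a)$ is a sequence of moves that ends at a complete state, with allocation $a_{\rm end}$. Given penalties $D_s(a')$ for waiting, define along each scenario

$$Y_t(a):=\min_{\text{plans from }(t,a)}\Big[q(a_{\rm end})-\sum_{\text{waits at }(s,a')}D_s(a')\Big]. \tag{7}$$

This is a deterministic shortest-path problem. The following fact is standard; compare Chen et al. (2020, Proposition 3.2).

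**Lemma 2.** *Let $D_s(a)$ depend on $\xi_{[s+1]}$ and on auxiliary randomness independent of $\xi$. Suppose that $\mathbb E_s|D_s(a)|$ is bounded and $\mathbb E_sD_s(a)=0$. Then $\mathbb E_tY_t(a)$ is a subsolution.*

**Proof.** At complete states $Y=q$. At incomplete states, $Y_t(a)\le Y_t(a+e_i)$ for $i\in I_t$, and $Y_t(a)\le Y_{t+1}(a)-D_t(a)$ for $t<T$. Now apply $\mathbb E_t$. $\square$

For a subsolution $U$, let $\Phi U$ be the subsolution obtained from the penalties

$$D_s(a)=U_{s+1}(a)-\mathbb E_sU_{s+1}(a). \tag{8}$$

With these penalties, the bracket in (7) telescopes to $U_t(a)$ plus the total reduced cost of the plan. Therefore

$$(\Phi U)_t(a)=U_t(a)+\mathbb E_tH, \tag{9}$$

where $H\ge0$ is the least total reduced cost of a plan from $(t,a)$, chosen with knowledge of the scenario. In particular $\Phi U\ge U$. Note that $(\Phi U^0)_1(o)$ is the wait-and-see value of the grid problem.

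The next lemma is the key to the upper bound. Part (a) measures progress by the number of units left rather than the number of stages left. Its threshold argument is in the spirit of prophet inequalities for dependent variables (Hill & Kertz, 1983).

**Lemma 3.** *Let $U$ be a subsolution and $G=V-U$.*

*(a) Let $j\ge1$ and $g'\le g$. Suppose that, at all nodes, $G\le g$ at states with $j$ units left and $G\le g'$ at states with $j-1$ units left. Then $V-\Phi U\le(g+g')/2$ at states with $j$ units left.*

*(b) At stage $t<T$, the gap $V-\Phi U$ is at most the supremum of $G$ over stage $t+1$. At stage $T$ it is zero.*

**Proof.** (a) Fix a node and a state $(t,a)$ with $j$ units left. For $s\in[t:T]$ put

$$A_s:=\sum_{u=t}^{s-1}c_u(a),\qquad \pi_s:=\min_{i\in I_s}c_s(a,i),\qquad H':=\min_{s\in[t:T]}(A_s+\pi_s).$$

Every plan places a first unit at some stage, and all reduced costs are nonnegative. Hence $H\ge H'$.

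Fix $x\ge0$. Let $\tau$ be the first $s\ge t$ at which $A_s+\pi_s\le x$, or $s=T$, or $A_{s+1}>x$. Since $A_{s+1}$ is known at stage $s$, this is a stopping time, and $A_\tau\le x$.

Suppose that $H'\le x$, and let $s^*$ be the first stage with $A_{s^*}+\pi_{s^*}\le x$. Then $A_{s+1}\le A_{s^*}\le x$ for all $s<s^*$, so $\tau=s^*$. In this case (6) gives

$$A_\tau+G_\tau(a)\le A_\tau+\pi_\tau+g'\le x+g'.$$

If $H'>x$, we still have $A_\tau+G_\tau(a)\le x+g$. By (6), the process $A_s+G_s(a)$ is a submartingale. Optional stopping therefore yields

$$G_t(a)\le x+g'+(g-g')\,\mathbb P_t(H'>x)\qquad\text{for all }x\ge0. \tag{10}$$

Put $y:=G_t(a)-g'$ and $\delta:=g-g'$. If $y\le0$, the claim follows from $\Phi U\ge U$. Otherwise $\delta\ge y>0$, and integrating (10) gives

$$\mathbb E_tH\ge\int_0^y\mathbb P_t(H'>x)\,dx\ge\int_0^y\frac{y-x}{\delta}\,dx=\frac{y^2}{2\delta}.$$

By (9), we conclude that $(V-\Phi U)_t(a)\le g'+y-y^2/(2\delta)\le g'+\delta/2$.

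(b) Consider the sequences of moves from $(t,a)$ that consist of placements at stage $t$ and end either at a complete state or with one wait. Let $h$ be their least total reduced cost, which is known at stage $t$. Then $H\ge h$. By (6), we have $G_t(a)\le h+\sup G_{t+1}$, where the last term is absent for $t=T$. Now use (9). $\square$

**Theorem 1.** *Let $\eta\ge0$, and let $U^1,U^2,\dots$ be subsolutions with $U^{r+1}\ge\Phi U^r-\eta$ for $r\ge0$. Then, at every node and state,*

$$0\le V-U^r\le\mathbb P(\mathrm{Bin}(r)<k)+r\eta,\qquad\text{and}\qquad V-U^T\le T\eta.$$

**Proof.** Put $g^r_j:=\mathbb P(\mathrm{Bin}(r)<j)+r\eta$. These numbers are nonnegative and nondecreasing in $j$, and

$$g^{r+1}_j=\tfrac12\big(g^r_j+g^r_{j-1}\big)+\eta\qquad(j\ge1).$$

At states with $j$ units left we have $V-U^0\le g^0_j$. Lemma 3(a) and induction on $r$ give $V-U^r\le g^r_j\le g^r_k$ at these states. The last assertion follows by applying Lemma 3(b) at most $T$ times. $\square$

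Take $\eta=0$ and put $\ell_r:=(\Phi^rU^0)_1(o)-1/k$. Lemma 1, Theorem 1 and Hoeffding's inequality give the chain

$$\ell_1\le\ell_2\le\dots\le z^*,\qquad z^*-\ell_{8k}\le\frac1k+\exp(-9k/4). \tag{11}$$

This guarantee involves neither $T$, nor $n$, nor the distribution.

### 4.2. Scalable evaluation by sampling

For $0<\varepsilon\le1/2$ choose

$$k:=\lceil2/\varepsilon\rceil\ge4,\qquad \eta:=\frac1{100k^3},\qquad p:=\lceil k\log(n+1)\rceil,\qquad M:=\lceil256\,T^4p/\eta^2\rceil.$$

Each stage has at most $(n+1)^k\le2^p$ states. The following procedure uses the same scenarios for all of them.

**Algorithm 1.** Sampled information relaxation of depth $r$.

*Input:* a node of stage $t$. *Output:* an array indexed by the states of stage $t$.

1. Call the simulator at the node to obtain a scenario $\xi$. If $r=0$, return $U^0_t$.
2. For each $s\in[t:T-1]$:
   - average $M$ independent runs of depth $r-1$ at the node $\xi_{[s+1]}$;
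   - simulate $M$ independent successors of $\xi_{[s]}$, make one run of depth $r-1$ at each, and average the outputs;
   - let $D_s$ be the first average minus the second.
3. Return the array $Y_t$ defined by (7).

From now on, $U^r$ denotes the expected output at depth $r$, as a function of the input node.

**Lemma 4.** *For $0\le r\le8k$, the function $U^r$ is a subsolution with $U^r\ge-r\eta$, and every output entry has $L^p$ norm at most $2T$. For $1\le r\le 8k$ we have $U^r\ge\Phi U^{r-1}-\eta$.*

**Proof.** Let $\bar X$ be the average of $M$ independent copies of a real random variable $X$. Symmetrization, Khintchine's inequality and Minkowski's inequality give the standard estimate $\|\bar X-\mathbb EX\|_p\le2\sqrt{p/M}\,\|X\|_p$. Taking a maximum over at most $2^p$ variables increases the largest $L^p$ norm by a factor of at most 2. So for an array whose entries have $L^p$ norm at most $2T$,

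$$\Big\|\max_a|\bar X(a)-\mathbb EX(a)|\Big\|_p\le8T\sqrt{p/M}\le\frac{\eta}{2T}. \tag{12}$$

The lemma is clear for $r=0$. Assume it for $r-1$, so that $|U^{r-1}|\le1$. Given $\xi$, the two averages in Step 2 have means $U^{r-1}_{s+1}$ and $\mathbb E_sU^{r-1}_{s+1}$. Thus $\mathbb E_sD_s=0$, and $U^r$ is a subsolution by Lemma 2.

Let $Y^\circ$ be the value of (7) for the exact penalties (8) of $U^{r-1}$. Then $|Y^\circ|\le1+2(T-1)$ and $\mathbb E_tY^\circ_t=(\Phi U^{r-1})_t$. A plan waits at most once per stage. Applying (12), conditionally on $\xi$, to the two averages of each stage therefore gives $\|Y_t(a)-Y^\circ_t(a)\|_p\le\eta$. It follows that $\|Y_t(a)\|_p\le2T$ and

$$U^r\ge\Phi U^{r-1}-\eta\ge U^{r-1}-\eta\ge-r\eta.\qquad\square$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge T\ge2$, $0<\varepsilon\le1/2$ and $\kappa=\min\{T,1/\varepsilon\}$. For every instance of (3), with entries in $[0,1]$, at most $(T\log n/\varepsilon)^{C\kappa}$ simulator calls and $(n/\varepsilon)^{C/\varepsilon}$ operations suffice*

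*(a) to estimate $z^*$ within $\varepsilon$ with probability at least $2/3$, and*

*(b) to execute, along the observed scenario, a randomized policy with expected cost at most $z^*+\varepsilon$.*

**Proof.** Put $r:=\min\{8k,T\}$. At a given node of stage $t$, let $\widehat V_t$ be the average of $M$ runs of depth $r$. Theorem 1 and Lemma 4 give

$$0\le V-U^r\le\exp(-9k/4)+8k\eta.$$

By (12) and Markov's inequality, $\max_a|\widehat V_t(a)-U^r_t(a)|\le\eta$ except with probability $(2T)^{-p}\le2^{-k}/T$. Outside this exceptional event,

$$\max_a|\widehat V_t(a)-V_t(a)|\le\exp(-9k/4)+9k\eta\le\beta:=\frac1{10k^2}. \tag{13}$$

By Lemma 1 we then have $|\widehat V_1(o)-z^*|\le\beta+1/k\le\varepsilon$. This proves (a).

For (b), compute $\widehat V_t$ afresh at each observed node. As long as the state is incomplete and some $i\in I_t$ satisfies $\widehat V_t(a+e_i)\le\widehat V_t(a)+2\beta$, place a unit on such an $i$. If no index qualifies, wait; at stage $T$, place the remaining units arbitrarily in $I_T$.

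Suppose that (13) holds at stage $t$. Then each placement raises $V_t$ by at most $4\beta$. If no index qualifies, then $V_t(a+e_i)>V_t(a)$ for all $i\in I_t$. By (5), this forces $t<T$ and $V_t(a)=\mathbb E_tV_{t+1}(a)$, so waiting loses nothing. If (13) fails, the whole stage loses at most 1. Summing the expected losses bounds the expected cost by

$$v_k+4k\beta+2^{-k}\le z^*+2/k\le z^*+\varepsilon.$$

If a run of depth $j$ makes at most $N_j$ calls, we can take $N_0=1$ and

$$N_j=1+(T-1)M(1+2N_{j-1})\le3TMN_{j-1}.$$

In total we use at most $TM(3TM)^r$ calls, where $M=O(T^4k^7\log n)$ and $r=O(\kappa)$. Apart from its recursive calls, each run takes $TM(n+1)^{k+O(1)}$ operations. Since $T\le n$, both bounds follow. $\square$

**Remark.** The order $1/\varepsilon$ of the exponent in the running time is optimal under Gap-ETH, even for the deterministic problem (1). Under that hypothesis there is a $\delta>0$ such that, for all large fixed $s$, clique number at least $2s$ cannot be distinguished from clique number below $s$ in time $O(n^{\delta s})$ (Chalermsook et al., 2020). By the Motzkin–Straus theorem, the corresponding values of (1) differ by more than $1/(2s)$.

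## 5. Lower bounds on the number of scenarios

We now construct instances in which $Q$ has the same law but the timing of information differs. Their optimal values differ by order $1/d$. To tell them apart, a sampled tree must branch more than $b$ ways at $d$ nested levels. Each of these branchings must occur at a stage hidden among $m$ candidates.

The role of nested information goes back to Hoover & Keisler (1984). Priors with matching moments are a familiar tool in statistics (Lepski, Nemirovski, & Spokoiny, 1999).

### 5.1. A family of clique instances

Fix integers $d,b,m\ge1$. Put $L:=32d$ and $B:=2^{5bL}$, and suppose that

$$T\ge Lm+2,\qquad n\ge T+2m^LB^L. \tag{14}$$

**Two distributions.** Let $x_i:=i/(2b)$ for $i\in[0:b]$. Lagrange interpolation gives numbers $\lambda_i$ with $f(1)=\sum_i\lambda_if(x_i)$ for all polynomials $f$ of degree at most $b$. They satisfy

$$\sum_i|\lambda_i|\le\sum_i\frac{(2b)^b}{i!\,(b-i)!}=\frac{(4b)^b}{b!}\le11^b.$$

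Let $\lambda_i^\pm$ be their positive and negative parts, and put $\Lambda:=\sum_i\lambda_i^+=1+\sum_i\lambda_i^-$. With $\delta_x$ the point mass at $x$, define

$$\mu_0:=\frac1\Lambda\sum_i\lambda_i^+\delta_{x_i},\qquad \mu_1:=\frac1\Lambda\Big(\delta_1+\sum_i\lambda_i^-\delta_{x_i}\Big).$$

These probability measures have the same first $b$ moments. The measure $\mu_0$ is supported in $[0,1/2]$, whereas $\mu_1(\{1\})\ge11^{-b}$.

**Variables.** For each $\alpha\in[1:m]^L$ take a complete $B$-ary tree of height $L$, called *gadget* $\alpha$. Its non-root vertices are decision variables. Those of depth $j$ belong to stage

$$t_j(\alpha):=1+(j-1)m+\alpha_j.$$

We call $t_1(\alpha)<\dots<t_L(\alpha)$ the *$\alpha$-stages*. By (14), we can add dummy variables so that all blocks are nonempty and there are exactly $n$ variables.

**The process.** Every vertex $v$ of a gadget receives an integer *grade* $w(v)\ge0$. The grades of the roots are fixed. Let $v$ have depth $j$ in gadget $\alpha$, and let its parent have grade $w$. If $w=0$, then $v$ is *inactive* and $w(v)=0$. If $w\ge1$, then $v$ is *active* and its grade is generated in two steps.

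1. At stage $t_j(\alpha)$, draw $\theta_1(v),\dots,\theta_{w-1}(v)$ from $\mu_1$ and $\theta_w(v)$ from $\mu_0$.
2. At stage $t_j(\alpha)+1$, toss $w$ coins with success probabilities $\theta_1(v),\dots,\theta_w(v)$. The grade $w(v)$ is the length of the initial run of successes.

All draws use independent randomness, and $\xi_t$ lists the draws of stage $t$. Grades never increase along a path from a root.

**Costs.** Put $Q_{uv}=0$ if $u$ and $v$ are distinct active vertices and one is an ancestor of the other. All other entries, including the diagonal, equal 1. Whether a vertex is active is known by its own stage, so this is an instance of (3).

In instance $\mathcal I_0$, all roots have grade $d$. In instance $\mathcal I_\alpha$, the root of gadget $\alpha$ has grade $L$ and all other roots have grade $d$.

**Lemma 5.** *We have $z^*(\mathcal I_\alpha)\le2/L$ and $z^*(\mathcal I_0)\ge4/L$.*

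**Proof.** In $\mathcal I_\alpha$, walk down gadget $\alpha$. At stage $t_j(\alpha)$, if the current vertex has grade $w$, move to a child $v$ with $\theta_1(v)=\dots=\theta_{w-1}(v)=1$ and set $z_v=1/L$. This child will have grade at least $w-1$. Since the root has grade $L$, all $L$ chosen vertices are active, and the cost is $1/L$.

A given step finds no suitable child with probability at most

$$(1-11^{-bL})^B\le\exp(-2^L)\le L^{-2}.$$

In that event we spend the remaining budget at stage $T$. The expected cost is thus at most $2/L$.

Now take any policy for $\mathcal I_0$, with expected cost $\gamma$, and round it to $4d$ units by (4). Say that two units *conflict* if the corresponding entry of $Q$ is 1. Any two distinct units conflict with probability $\gamma$.

*Accept* a unit at the stage where it is placed if its vertex is active and it conflicts with no other unit placed up to that stage. A unit without any conflict sits on an active vertex, so it is accepted. The number $K$ of accepted units therefore satisfies

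$$\mathbb EK\ge4d(1-4d\gamma).$$

The accepted vertices are distinct and lie on one path from the root of one gadget. At most $d$ of them can have a smaller grade than their parent. On the other hand, a vertex is accepted before its coins are tossed, and its last coin fails with conditional probability at least $1/2$. Such a failure makes its grade smaller than its parent's. Hence $\mathbb EK/2\le d$. The two estimates give $\gamma\ge1/(8d)=4/L$. $\square$

### 5.2. What a sampled tree can reveal

Let $\mathcal T$ be a finite rooted tree with its root at stage 1 and all leaves at stage $T$. We speak of *nodes* and *successors* in $\mathcal T$, and of *vertices* and *children* in gadgets. To *populate* $\mathcal T$ is to run the process along it, drawing independently at the different successors of each node. Every leaf then carries a matrix $Q$.

Define the *rank* $\rho_\alpha$, a variant of the Horton–Strahler number, as follows. Leaves have rank 0. Let $\nu$ be any other node, and let $\rho$ be the largest rank of its successors. Then $\rho_\alpha(\nu)=\rho+1$ if $\nu$ lies at an $\alpha$-stage and more than $b$ of its successors have rank $\rho$. Otherwise $\rho_\alpha(\nu)=\rho$. We write $\rho_\alpha(\mathcal T)$ for the rank of the root.

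**Lemma 6.** *If $\rho_\alpha(\mathcal T)<d$, the joint law of the matrices at the leaves of $\mathcal T$ is the same under $\mathcal I_0$ and $\mathcal I_\alpha$.*

**Proof.** The gadgets evolve independently, and $Q$ depends only on which vertices are active. So it suffices to consider gadget $\alpha$. Write $t_j:=t_j(\alpha)$ and $t_0:=0$.

Let $u$ be a vertex of depth $j$ and $\nu$ a node of stage $t_j+1$. Give $u$ grade $w$ at $\nu$, and generate all draws for the proper descendants of $u$ on the subtree rooted at $\nu$. Let $\mathcal L(u,\nu,w)$ be the joint law of their activity indicators at all leaves of that subtree. We claim that

$$\mathcal L(u,\nu,w)\ \text{ depends on }w\text{ only through }\ \min\{w,\rho_\alpha(\nu)+1\}. \tag{15}$$

For $j=0$ this proves the lemma, because both $d$ and $L$ exceed $\rho_\alpha(\mathcal T)$.

The claim is trivial for $j=L$. Assume it for depth $j$. Let $u$ have depth $j-1$, let $\nu$ have stage $t_{j-1}+1$, and put $\rho:=\rho_\alpha(\nu)$. We must show that all $w\ge\rho+1$ give the same law.

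For such $w$, all children of $u$ are active. Consider the pairs $(v,\nu')$, where $v$ is a child of $u$ and $\nu'$ is a node of stage $t_j$ in the subtree rooted at $\nu$. The draws for $v$ and its descendants on the subtree rooted at $\nu'$ are independent for different pairs. So we may fix one pair.

Let $\nu_1,\nu_2,\dots$ be the successors of $\nu'$, with ranks $\rho_i\le\rho$. At most $b$ of them have rank $\rho$, since otherwise $\nu'$ would have rank $\rho+1$. Let $w_i$ be the grade of $v$ at $\nu_i$. Given these grades, the subtrees evolve independently with laws $\mathcal L(v,\nu_i,w_i)$. By the induction hypothesis, only the joint law of the numbers $\min\{w_i,\rho_i+1\}$ matters.

The $i$th of these numbers is determined by the first $\rho_i+1$ coins tossed for $v$ at $\nu_i$. Coins with different indices are independent. For coins $1,\dots,\rho$, the parameters are drawn from $\mu_1$, because $\rho\le w-1$. The parameter of coin $\rho+1$ is drawn from $\mu_0$ or $\mu_1$, depending on $w$. But this coin is inspected at no more than $b$ successors. The joint law of at most $b$ tosses with a common random parameter depends only on the first $b$ moments of that parameter, and these agree. This proves (15). $\square$

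The next proof uses the heavy and light edges of Sleator & Tarjan (1983).

**Lemma 7.** *If $\mathcal T$ has at most $N$ leaves and $\alpha$ is uniform on $[1:m]^L$, then*

$$\mathbb P\big(\rho_\alpha(\mathcal T)\ge d\big)\le N^2/(mb)^d.$$

**Proof.** At every non-leaf node, choose a successor with the largest number of leaves below it, independently of $\alpha$. Call the other successors *light*. For a leaf $\omega$, let $S(\omega)$ be the set of stages at which the path to $\omega$ continues to a light successor. Each such step at least halves the number of remaining leaves, so $2^{|S(\omega)|}\le N$.

We claim that below a node of stage $t$ and rank $\rho$, there are at least $b^\rho$ leaves $\omega$ for which $S(\omega)\cap[t:T]$ contains at least $\rho$ $\alpha$-stages. This follows by induction from the leaves. Either some successor has the same rank, or the node lies at an $\alpha$-stage and has at least $b$ light successors of rank $\rho-1$.

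Any $d$ distinct stages are all $\alpha$-stages with probability at most $m^{-d}$. Hence a fixed set $S(\omega)$ contains at least $d$ of them with probability at most $\binom{|S(\omega)|}{d}m^{-d}\le Nm^{-d}$. The expected number of such leaves is at most $N^2m^{-d}$. Rank at least $d$ requires at least $b^d$ such leaves, so Markov's inequality completes the proof. $\square$

### 5.3. The bound for adaptive algorithms

**Theorem 3.** *(a) If $d,b,m\ge1$ satisfy (14) and $\varepsilon\le1/(64d)$, then*

$$N(T,n,\varepsilon)\ge\sqrt{(mb)^d/3}.$$

*(b) There is an absolute constant $c>0$ such that*

$$N(T,n,\varepsilon)\ge(T\log n/\varepsilon)^{c\kappa}$$

*whenever $\kappa=\min\{T,1/\varepsilon\}\ge64$ and $\log n\ge\max\{\varepsilon^{-3},\kappa\log T\}$.*

*Both bounds hold already for finite scenario trees and matrices with entries in $\{0,1\}$.*

**Proof.** (a) Suppose that an algorithm succeeds with $N$ calls. We first hide the draws of the process from it, and then apply Lemmas 6 and 7.

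*Step 1: hiding the draws.* Let $\mathcal I$ be $\mathcal I_0$ or some $\mathcal I_\alpha$, and populate the complete $R$-ary tree with $T$ stages according to $\mathcal I$. Regard the result as a new, random instance $\mathcal I^R$. In it, the observation at each stage $t\ge2$ is only the index of the chosen successor, which is uniform on $[1:R]$. The matrices are those at the leaves. A policy for this instance can still use the draws, since they are functions of the indices.

Let $J$ bound the number of possible outcomes of one stage of $\mathcal I$. Compare the value functions of $\mathcal I^R$ and $\mathcal I$ at a node, in the supremum norm over past allocations. Both take values in $[0,1]$. Their distance is at most the average distance at the successors, plus the $\ell_1$ distance between the empirical and true transition laws. The last term has expectation at most $\sqrt{J/R}$. Therefore

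$$\mathbb E\,|z^*(\mathcal I^R)-z^*(\mathcal I)|\le T\sqrt{J/R}.$$

Let $F$ be the event that the output is at least $3/L$. Since $\varepsilon\le1/(2L)$, Lemma 5 shows that, as $R\to\infty$, the event $F$ has probability at least $2/3-o(1)$ on $\mathcal I_0^R$ and at most $1/3+o(1)$ on every $\mathcal I_\alpha^R$.

Now reveal the draws of $\mathcal I^R$ only as nodes are visited, counting the root as visited from the start. We may assume that no visited leaf is queried again. A call at a visited node continues to an unvisited successor, except with probability at most $N/R$. A call at an unvisited node creates one new branch from its last visited ancestor. Along a new branch, all draws are fresh draws of $\mathcal I$, independent of the indices.

Up to an error $N^2/R$ in total variation, the algorithm is thus equivalent to a *blind* algorithm for $\mathcal I$. A blind algorithm adaptively grows a populated tree $\mathcal T$ with at most $N$ leaves and sees only the matrices at the leaves. It generates the indices itself. Writing $\mathbb P_0$ and $\mathbb P_\alpha$ for its laws under $\mathcal I_0$ and $\mathcal I_\alpha$, we obtain

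$$\mathbb P_0(F)-\mathbb P_\alpha(F)\ge1/3-o(1)\qquad\text{for all }\alpha. \tag{16}$$

*Step 2: comparing transcripts.* Fix the internal randomness of the blind algorithm. A transcript consists of a tree, the order in which its branches were created, and the matrices at its leaves. If a transcript is consistent with the algorithm's decisions, its probability equals the probability that populating this fixed tree produces these matrices.

By Lemma 6, transcripts with $\rho_\alpha(\mathcal T)<d$ have the same probability under $\mathcal I_0$ and $\mathcal I_\alpha$. Averaging over the internal randomness gives

$$\mathbb P_0(F)-\mathbb P_\alpha(F)\le\mathbb P_0\big(\rho_\alpha(\mathcal T)\ge d\big).$$

The law of $\mathcal T$ under $\mathbb P_0$ does not involve $\alpha$. By Lemma 7, the average of the right-hand side over $\alpha$ is at most $N^2/(mb)^d$. Comparing this with (16) and letting $R\to\infty$ proves (a).

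(b) Choose

$$d:=\lfloor\kappa/64\rfloor,\qquad m:=\lfloor(T-2)/L\rfloor,\qquad b:=\Big\lfloor\frac{\log n}{10\kappa^2}\Big\rfloor.$$

Then $d\ge\kappa/128$, $L\le\kappa/2$ and $\varepsilon\le1/(64d)$. We also have

$$m\ge\max\{1,T/(2\kappa)\},\qquad b\ge\max\{6,\log n/(20\kappa^2)\}.$$

Furthermore $m^L\le T^{\kappa/2}\le n^{1/2}$, $B^L=2^{5bL^2}\le n^{1/8}$ and $T\le n^{1/64}$. So (14) holds. As $mb\ge6$, part (a) gives $N(T,n,\varepsilon)\ge(mb)^{d/6}$.

Finally, $\kappa\le1/\varepsilon\le(\log n)^{1/3}$ and $\log n\le20\kappa^2b$ imply $(\log n)^{1/3}\le20b$. Using $T\le2\kappa m$ and $b\ge6$, we get

$$T\log n/\varepsilon\le2m(20b)^5\le(mb)^{14}.$$

Thus $N(T,n,\varepsilon)\ge(T\log n/\varepsilon)^{d/84}$, which proves (b). $\square$

Theorem 3 also restricts the cost of computing decisions. Running an $\varepsilon/2$-optimal policy on $O(\varepsilon^{-2})$ independent scenarios estimates $z^*$ within $\varepsilon$. Up to this factor, the same lower bounds apply to the number of scenarios needed to execute such a policy.

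## 6. Conclusions

With bounded data and a conditional simulator, the approximation scheme for the deterministic StQP extends to any number of stages and any dependence between them. The chain (11) reaches accuracy $\varepsilon$ after $O(1/\varepsilon)$ rounds, and its sampled version solves only single-scenario problems. In the range of Theorem 3(b), no simulation-based method improves the exponent $\min\{T,1/\varepsilon\}$ in the number of scenarios by more than a constant factor.

These are worst-case results. The constants are far from optimized, and we make no claim about practical efficiency. The hard instances are non-convex and have many more variables than stages. It remains open how many scenarios are needed when $n$ is comparable to $T$, and whether the exponent is smaller when $Q$ is positive semidefinite.

## References

Bomze, I. M., & de Klerk, E. (2002). Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24, 163–185.

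Bomze, I. M., Gabl, M., Maggioni, F., & Pflug, G. Ch. (2022). Two-stage stochastic standard quadratic optimization. *European Journal of Operational Research*, 299, 21–34.

Brown, D. B., Smith, J. E., & Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58, 785–801.

Cetin, S., Chen, Y., & Goldberg, D. A. (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., & Trevisan, L. (2020). From gap-exponential time hypothesis to fixed parameter tractable inapproximability: Clique, dominating set, and more. *SIAM Journal on Computing*, 49, 772–810.

Chen, N., & Glasserman, P. (2007). Additive and multiplicative duals for American option pricing. *Finance and Stochastics*, 11, 153–179.

Chen, N., Ma, X., Liu, Y., & Yu, W. (2020). Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv:2007.14295.

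Chen, Y. (2021). *Efficient algorithms for high-dimensional data-driven sequential decision-making*. PhD thesis, Cornell University.

Chen, Y., & Goldberg, D. A. (2026). Polynomial-time algorithm for optimal stopping with fixed accuracy. *Stochastic Systems*, doi:10.1287/stsy.2024.0075. The bound quoted here is Corollary 2 of the preprint arXiv:1807.02227.

de Klerk, E., Laurent, M., & Sun, Z. (2015). An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. *Mathematical Programming*, 151, 433–457.

Gabl, M. (2023). Sparse conic reformulation of structured QCQPs based on copositive optimization with applications in stochastic optimization. *Journal of Global Optimization*, 87, 221–254.

Hill, T. P., & Kertz, R. P. (1983). Stop rule inequalities for uniformly bounded sequences of random variables. *Transactions of the American Mathematical Society*, 278, 197–207.

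Hoover, D. N., & Keisler, H. J. (1984). Adapted probability distributions. *Transactions of the American Mathematical Society*, 286, 159–201.

Kearns, M., Mansour, Y., & Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 193–208.

Lan, G., & Zhou, Z. (2021). Dynamic stochastic approximation for multi-stage stochastic optimization. *Mathematical Programming*, 187, 487–532.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Maggioni, F., & Pflug, G. Ch. (2016). Bounds and approximations for multistage stochastic programs. *SIAM Journal on Optimization*, 26, 831–855.

Motzkin, T. S., & Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 533–540.

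Nesterov, Yu. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

Rogers, L. C. G. (2007). Pathwise stochastic optimal control. *SIAM Journal on Control and Optimization*, 46, 1116–1132.

Shapiro, A. (2006). On complexity of multistage stochastic programs. *Operations Research Letters*, 34, 1–8.

Sleator, D. D., & Tarjan, R. E. (1983). A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26, 362–391.

Zhang, J., & Jaillet, P. (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint.

Zhang, S., & Sun, X. A. (2022). Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196, 935–985.
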